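# Training and Test Errors of Nonlinear Echo State Networks for Any Stable Connectivity, Drive and Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the training and test mean-square errors of a nonlinear echo state network with internal noise, trained on one trajectory whose length is proportional to the number of nodes. The connectivity is any matrix for which the network forgets its past exponentially fast. Inputs and targets are deterministic, and no condition is put on the amplitudes of the drive or the noise. The deterministic equivalents hold with vanishing *relative* error. For Gaussian connectivity, up to the edge of chaos, we reduce them to a kernel regression with an explicit kernel, over a range of input amplitudes in which the network performs nonlinear tasks.

## 1. Introduction

An echo state network (ESN) feeds a time series into a fixed recurrent network and trains only a linear readout of its states (Jaeger, 2001). Its performance depends on the connectivity, the input scaling and the noise level, and these are usually tuned by simulation.

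Couillet, Wainrib, Sevi and Tiomoko Ali (2016), hereafter CWST, computed the training and test errors of *linear* ESNs with internal noise when the size $n$ and the training time $T$ grow together. They closed on two limitations. The main one is linearity, since it is the activation function that lets a network do more than filter its input. The other is the lack of control when the noise variance falls below $n^{-1/2}$.

Later work approaches the nonlinear problem from three sides. Recurrent kernels describe infinitely wide networks on a fixed data set (Hermans and Schrauwen, 2012; Dong et al., 2020; Malacarne et al., 2026), and so do not see the overfitting that occurs when $T\asymp n$. Moakher et al. (2025), building on Louart and Couillet (2018), obtain the ridge risk for general concentrated features, but from independent training sequences, and make it explicit for linear reservoirs. Finally, Shen and Hu (2025) proposed, and Clark (2026) derived by the cavity method, that a nonlinear random network has the covariance of a linear one. That statement concerns second moments, not trained readouts.

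The present article removes both limitations in the setting of CWST: a single trajectory, deterministic data and internal noise. Our findings are the following.

1. For every stable connectivity, both errors are asymptotically determined by the mean and covariance of the states, through two systems of matrix equations. The mean may have any norm and any rank.
2. At weak noise, these two moments are computed from one noise-free run, however strong the drive.
3. Gaussian connectivities are stable up to the edge of chaos. For input weights of norm up to $n^{1/2-a}$, with any $a>0$, their errors have a closed form.
4. In that model, the linear formulas of CWST remain valid, with renormalized gain and noise, for input norms $o(n^{1/3})$. Nonlinear computation starts at $n^{1/3}$. We give the exact errors for every finite-memory task on random binary inputs.

Section 2 contains the general results, Section 3 the two explicit settings, and Section 4 the remaining questions. Proofs are in the appendices.

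*Notations.* We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Euclidean, operator, Frobenius and trace norms, and set $\ell=\lceil\log^2n\rceil$. Constants $C$, $c_0>0$ and $\varrho<1$ do not depend on $n$. Scalar functions act entrywise, and $\xi\sim\mathcal N(0,1)$. The relation $Y\leftrightarrow Y'$ means that $Y-Y'\to0$ in probability. The relation $Y\prec y$, or $Y=O_\prec(y)$, means that $\mathrm P(|Y|>n^\epsilon y)\le n^{-D}$ for all $\epsilon,D>0$ and large $n$, uniformly in the free indices. The variables to which we apply it have polynomially bounded moments, so these bounds pass to expectations.

## 2. Main Results

The network starts from $x_{-n}=0$ and evolves according to

$$h_t=Wx_{t-1}+d_t+\eta\varepsilon_t,\qquad x_t=\varphi(h_t). \tag{1}$$

Here $\varphi$ is continuously differentiable with bounded derivative, $\eta>0$, and the $\varepsilon_t\sim\mathcal N(0,I_n)$ are independent. The drive $d_t\in\mathbb R^n$ is deterministic. It is $mu_t$ for a scalar input $u_t$, and may include biases and any number of channels. All data, including $\eta$, may depend on $n$.

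The training states are $X=[x_1,\dots,x_T]$. We put $A=\mathrm EX$ and $Z=X-A$. A second run, with its own drive and independent noise, provides $\hat T$ test states. Its quantities carry a hat.

**Assumption 1 (Growth rates).** The ratios $T/n$ and $\hat T/n$ are bounded away from $0$ and $\infty$.

**Assumption 2 (Echo states).** In both runs, for all recorded times $t$ and $0\le k<\ell$,

$$\Big(\mathrm E\Big\|\frac{\partial x_t}{\partial\varepsilon_{t-k}}\Big\|^\ell\Big)^{1/\ell}\le C\eta\varrho^k,\qquad \mathrm E\big|x_t-\mathrm E[x_t\mid\varepsilon_{t-\ell+1},\dots,\varepsilon_t]\big|^2\le\eta^2n^{-4}.$$

By the chain rule and the Gaussian Poincaré inequality, Assumption 2 holds for every drive and every $\eta$ if $\|\varphi'\|_\infty\|W\|\le\varrho$. This is the nonlinear form of the hypothesis of CWST. Proposition 2 shows that it also holds well outside this range.

### 2.1. Training Performance

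Given a deterministic target $r\in\mathbb R^T$ and $\gamma\ge0$, the readout $\omega_\gamma$ attains

$$L_\gamma=\min_\omega\Big\{\frac1T|r-X^{\sf T}\omega|^2+\gamma|\omega|^2\Big\}.$$

The training error is $E_\gamma=\frac1T|r-X^{\sf T}\omega_\gamma|^2$. The covariance of the states enters through the maps

$$\Phi(M)=\frac1T\mathrm E[Z^{\sf T}MZ],\qquad\tilde\Phi(M)=\frac1T\mathrm E[ZMZ^{\sf T}].$$

**Theorem 1 (Deterministic equivalent).** *Let Assumptions 1–2 hold and let $\gamma\ge\eta^2/\log n$. The system $R=\Phi(Q)$, $\tilde R=\tilde\Phi(\tilde Q)$,*

$$Q=\Big(\gamma I+\tilde R+\frac1TA(I+R)^{-1}A^{\sf T}\Big)^{-1},\qquad \tilde Q=\Big(I+R+\frac1TA^{\sf T}(\gamma I+\tilde R)^{-1}A\Big)^{-1} \tag{2}$$

*has a unique solution with $Q,\tilde Q$ positive definite. Put $\mathcal L=\frac1Tr^{\sf T}\tilde Qr$. For every $\epsilon>0$, with probability tending to one,*

$$|L_\gamma-\mathcal L|\le n^{-1/2+\epsilon}\mathcal L.$$

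**Remark 1 (Comparison with the linear case).** For linear $\varphi$, (2) is the system of Theorem 1 of CWST, up to normalization. In general the drive modulates the noise by saturating the nodes, so $R$ need not be Toeplitz. No bound on $A$ is required and the error is relative. The statement therefore remains informative when the noise and the training error are very small.

### 2.2. Test Performance

Given a deterministic target $\hat r$, the test error is $\hat E_\gamma=\frac1{\hat T}|\hat r-\hat X^{\sf T}\omega_\gamma|^2$. We ask that the test signal not be large in directions that training did not excite.

**Assumption 3 (Test data).** $\frac1{\hat T}\hat A\hat A^{\sf T}\preceq C\big(\eta^2I+\frac1TAA^{\sf T}\big)$.

Define

$$F=\frac{QA(I+R)^{-1}}{\sqrt T},\qquad\bar\omega=\frac{Fr}{\sqrt T},\qquad\bar e=\frac{\tilde Qr}{\sqrt T},\qquad\hat\Sigma=\frac1{\hat T}\mathrm E[\hat Z\hat Z^{\sf T}].$$

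**Theorem 2 (Second order equivalent).** *Let Assumptions 1–3 hold and let $\gamma\ge\eta^2/\log n$. The linear system*

$$\Omega=\bar\omega\bar\omega^{\sf T}+Q\tilde\Phi(\tilde\Omega)Q+F\Phi(\Omega)F^{\sf T},\qquad \tilde\Omega=\bar e\bar e^{\sf T}+F^{\sf T}\tilde\Phi(\tilde\Omega)F+\tilde Q\Phi(\Omega)\tilde Q \tag{3}$$

*has a unique symmetric solution. Put*

$$\hat{\mathcal E}=\frac1{\hat T}|\hat r-\hat A^{\sf T}\bar\omega|^2+\frac1{\hat T}\operatorname{tr}\big[(\Omega-\bar\omega\bar\omega^{\sf T})\hat A\hat A^{\sf T}\big]+\operatorname{tr}(\Omega\hat\Sigma).$$

*For every $\epsilon>0$, with probability tending to one,*

$$|E_\gamma-\operatorname{tr}\tilde\Omega|\le n^{-1/4+\epsilon}\mathcal L,\qquad|\hat E_\gamma-\hat{\mathcal E}|\le n^{-1/4+\epsilon}(\mathcal L+\hat{\mathcal E}).$$

CWST train by least squares and let the noise regularize the readout. The noise plays the same role here, provided that no node is saturated most of the time.

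**Proposition 1 (Least squares).** *Let Assumptions 1–3 hold, with $\varphi'>0$ and $\limsup n/T<1$. Suppose that $\eta$, $\|W\|$ and $\max_i\frac1T\sum_{t=1}^T(\mathrm Eh_{t,i})^2$ are bounded. Then, with probability tending to one, for all $\gamma\ge0$,*

$$E_0\le E_\gamma\le L_\gamma\le\Big(1+\frac{C\gamma}{\eta^2}\Big)E_0,\qquad\big|\hat E_\gamma^{1/2}-\hat E_0^{1/2}\big|\le\frac{C\gamma}{\eta^2}E_0^{1/2}.$$

Solving (2) and (3) at $\gamma=\eta^2/\log n$ thus gives $E_0=(1+o(1))\mathcal L$ and $\hat E_0=\hat{\mathcal E}+o(\mathcal L+\hat{\mathcal E})$, in probability.

## 3. Applications

The results above reduce the performance of the network to its first two moments. We now compute these moments in two settings.

### 3.1. Weak Noise

Let $h_t^0$ and $x_t^0$ be the solution of (1) with $\eta=0$. Define the Gaussian process

$$z_t=\operatorname{diag}(\varphi'(h_t^0))(Wz_{t-1}+\eta\varepsilon_t),\qquad z_{-n}=0. \tag{4}$$

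**Corollary 1 (Weak noise, arbitrary drive).** *Suppose that $\|\varphi'\|_\infty\|W\|\le\varrho$, that $\varphi''$ is bounded, and that $\eta\le n^{-1/2-a}$ for some $a>0$. Then Theorems 1 and 2 hold with $A=[x^0_1,\dots,x^0_T]$ and $Z$ given by (4), and likewise for the test run, with the factors $n^{-1/2+\epsilon}$ and $n^{-1/4+\epsilon}$ replaced by $o(1)$.*

### 3.2. Gaussian Connectivity

From now on $\eta$ is fixed. We take $\varphi$ odd, smooth, bounded together with each of its derivatives, concave on $[0,\infty)$, and with $\varphi'>0$. The hyperbolic tangent is the main example. For a fixed gain $g>0$, let

$$V(v)=\eta^2+g^2\mathrm E\varphi(\sqrt v\,\xi)^2.$$

Since $0\le h\varphi'(h)\le\varphi(h)$ for $h\ge0$, we have $0\le vV'(v)\le V(v)-\eta^2$. Hence $V$ has a unique fixed point $\sigma^2$, with $V'(\sigma^2)<1$ and $V(v)>v$ for $v<\sigma^2$.

**Assumption 4 (Below the edge of chaos).** The entries of $W$ are $\mathcal N(0,g^2/n)$ and those of $m$ are $\mathcal N(0,s^2/n)$, all independent. The drives are $mu_t$ and $m\hat u_t$, with $u,\hat u$ indexed by $\mathbb Z$ and bounded by a constant. Moreover

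$$g^2\,\mathrm E\varphi'(\sigma\xi)^2<1.$$

The last inequality is the mean-field criterion for the absence of chaos in the undriven noisy network (Molgedey et al., 1992). For $\tanh$ it admits every $g\le1$, and every $g$ when $\eta$ is large. The spectral norm condition would require $g<1/2$.

**Proposition 2 (Stability).** *Under Assumptions 1 and 4, with $s=O(\sqrt n)$, Assumption 2 holds with probability tending to one over $(W,m)$.*

Theorems 1 and 2 thus cover input weights of order one per node. For slightly smaller weights they can be solved. Put

$$\alpha_p(v)=\mathrm E\varphi^{(p)}(\sqrt v\,\xi),\quad\alpha=\alpha_1(\sigma^2),\quad\lambda=g\alpha<1,\quad\nu^2=(1-\lambda^2)\mathrm E\varphi(\sigma\xi)^2,\quad\delta=\frac s{\sqrt n}.$$

Let $(D_k)_{k\ge0}$ be the positive sequence determined by

$$D_{k+1}=\lambda^2D_k(D_0+\dots+D_k),\qquad\sum_{k\ge0}D_k=1. \tag{5}$$

Lemma 7 identifies it as the limiting normalized Fisher memory curve (Ganguli et al., 2008) of a linear Gaussian network with gain $\lambda$.

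Let $t,t'$ be times in either run. Consider the mean-field recursions

$$v_{t+1}=V(v_t)+\delta^2u_{t+1}^2,\qquad C_{t+1,t'+1}=\delta^2u_{t+1}u_{t'+1}+g^2\sum_{p\ge1}\frac{\alpha_p(v_t)\alpha_p(v_{t'})}{p!}C_{tt'}^p. \tag{6}$$

They are contractions near $(\sigma^2,0)$. For small $\delta$ we take their unique two-sided solution within $O(\delta^2)$ of that point, and define

$$\Gamma_{tt'}=s^2\alpha_1(v_t)\alpha_1(v_{t'})u_tu_{t'}+n\sum_{p\ge3}\frac{\alpha_p(v_t)\alpha_p(v_{t'})}{p!}C_{tt'}^p,$$

$$K_{tt'}=\frac1{\nu^2}\sum_{k\ge0}D_k\,\Gamma_{t-k,t'-k}\prod_{j=0}^{k-1}\frac{\alpha_1(v_{t-j})\alpha_1(v_{t'-j})}{\alpha^2}. \tag{7}$$

The kernel $\Gamma$ describes the features created in one time step, and $D_k$ measures how well they stand out from the noise $k$ steps later. Write $K$, $\hat K$ and $K^{\rm te}$ for the train–train, test–train and test–test blocks of (7).

**Theorem 3 (Closed form).** *Let Assumptions 1 and 4 hold, with $n/T\to c\in(0,1)$ and $0<s\le n^{1/2-a}$ for some $a>0$. Suppose that $|r|,|\hat r|=O(\sqrt n)$ and*

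$$\|K^{\rm te}-\hat K(TI+K)^{-1}\hat K^{\sf T}\|=O(\hat T). \tag{8}$$

*Then the least-squares errors satisfy*

$$E_0\leftrightarrow\frac{1-c}T\,r^{\sf T}\Big(I+\frac KT\Big)^{-1}r,$$

$$\hat E_0\leftrightarrow\frac1{\hat T}\big|\hat r-\hat K(TI+K)^{-1}r\big|^2+\frac1{(1-c)T}r^{\sf T}\Big(I+\frac KT\Big)^{-1}r-\frac1Tr^{\sf T}\Big(I+\frac KT\Big)^{-2}r.$$

Condition (8) is the kernel form of Assumption 3. It holds automatically when $s$ is bounded, or when the test and training inputs coincide.

**Corollary 2 (Range of the linear theory).** *If $s=o(n^{1/3})$, the conclusions of Theorem 3 hold with $K_{tt'}$ replaced by $\frac{\alpha^2s^2}{\nu^2}\sum_kD_ku_{t-k}u_{t'-k}$.*

These are the formulas of Corollary 3 of CWST for a linear network with connectivity $\alpha W$ and noise variance

$$\nu^2/\alpha^2=\eta^2+\alpha^{-2}\,\mathrm E\big(\varphi(\sigma\xi)-\alpha\sigma\xi\big)^2.$$

In this range the nonlinearity only rescales the gain and adds noise. The next result shows that the range is sharp, and describes what happens beyond it.

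**Corollary 3 (Binary tasks).** *In the setting of Theorem 3, let the inputs be independent uniform signs. In both runs, let the target be a fixed finite sum $r_t=\sum_Jr_J\prod_{j\in J}u_{t-j}$ over finite sets $J\subset\mathbb N$. Then $K_{tt'}=\sum_J\mu_J\prod_{j\in J}u_{t-j}u_{t'-j}$ with deterministic $\mu_J\ge0$, condition (8) holds with probability tending to one, and*

$$E_0\leftrightarrow(1-c)\sum_J\frac{r_J^2}{1+\mu_J},\qquad\hat E_0\leftrightarrow\frac1{1-c}\sum_J\frac{r_J^2}{1+\mu_J}.$$

*If $|J|$ is even, then $\mu_J=0$. If $|J|=p$ is odd, then $\mu_J=(w_J+o(1))s^{2p}/n^{p-1}$ with $w_J>0$. For $j_1<j_2<j_3$,*

$$w_{\{j_1\}}=\frac{\alpha^2D_{j_1}}{\nu^2},\qquad w_{\{j_1,j_2,j_3\}}=\frac{\alpha_3(\sigma^2)^2}{\nu^2}\sum_{k=0}^{j_1}D_k\lambda^{2(j_1+j_2+j_3-3k)}.$$

For odd $p$, a parity of $p$ bits is therefore acquired at $s\asymp n^{(p-1)/2p}$. A transition from linear to nonlinear processing as the input grows was studied by simulation and scaling arguments by Matsumura and Haga (2025).

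## 4. Concluding Remarks

The equations of CWST do not rely on linearity or on Gaussian states. They follow from the echo state property, at every noise level. In Gaussian networks the nonlinearity has three effects: it renormalizes the gain, it adds noise, and it creates new features that are then stored along the same memory curve as the input.

Three cases are not settled here. Chaotic networks fall outside Assumption 2. For input weights and noise both of order one per node, Theorems 1 and 2 apply but we have no closed form. For $n>T$ we treat ridge regression, but not exact interpolation.

## Appendix A. Proof of Theorems 1 and 2

### A.1. Preliminaries

Call a centered random matrix $Z^\circ$ *local* if the following two conditions hold.

- There are independent standard Gaussian vectors, indexed by time, such that column $t$ is a $C^1$ function of those with indices in $[t-\ell,t]$.
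- The differential $dZ^\circ$, from the Euclidean to the Frobenius norm, satisfies $(\mathrm E\|dZ^\circ\|^\ell)^{1/\ell}\le C\eta$.

Under Assumption 2, the matrix $Z^\circ$ with columns $\mathrm E[x_t-\mathrm Ex_t\mid\varepsilon_{t-\ell+1},\dots,\varepsilon_t]$ is local. Indeed $\|dZ^\circ\|\le\sum_k\max_t\|\partial z_t^\circ/\partial\varepsilon_{t-k}\|$ and $T^{1/\ell}\le C$. Also $\mathrm E\|Z-Z^\circ\|_F^2\le C\eta^2n^{-3}$. This appendix uses nothing else about the network, so it applies to any deterministic matrix plus a local one.

Pisier (1986, Theorem 2.2) proved that, for independent standard Gaussian vectors $\varepsilon,\varepsilon'$, a smooth vector-valued $f$ and a convex $\Theta$,

$$\mathrm E\,\Theta(f(\varepsilon)-\mathrm Ef)\le\mathrm E\,\Theta\big(\tfrac\pi2df(\varepsilon)\varepsilon'\big).$$

Given $\varepsilon$, the matrix $dZ^\circ\varepsilon'$ is Gaussian with covariance at most $\|dZ^\circ\|^2I$. Hence

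$$(\mathrm E\|Z^\circ\|^\ell)^{1/\ell}\le C\eta\sqrt n,\qquad f(Z^\circ)-\mathrm Ef(Z^\circ)\prec\eta y\quad\text{if }\|\nabla f(Z^\circ)\|_F\prec y. \tag{9}$$

Similarly, the covariance of the entries of $Z$ is at most $C\eta^2I$. For symmetric $M$ this gives

$$\|\Phi(M)\|,\ \|\tilde\Phi(M)\|\le C\eta^2\|M\|_1/T. \tag{10}$$

**Lemma 1 (Quadratic problems).** *Let $\mathcal O(\omega)=|y-\mathcal X\omega|^2$ on a Hilbert space have minimizer $\omega_*$. Let $\mathcal R(\omega)=|y'-\mathcal X'\omega|^2$, with $|\mathcal X'\omega|^2\le\beta|\mathcal X\omega|^2$ for all $\omega$.*

*(a) For $\theta>0$, $\ (1-\beta\theta)\mathcal R(\omega_*)\le\theta^{-1}\big(\min(\mathcal O+\theta\mathcal R)-\min\mathcal O\big)\le\mathcal R(\omega_*)$.*

*(b) If $|\mathcal O'-\mathcal O|\le\theta\mathcal O$ with $\theta\le\frac12$, any minimizer $\omega'$ of $\mathcal O'$ satisfies $|\mathcal X(\omega'-\omega_*)|^2\le4\theta\min\mathcal O$.*

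*Proof.* With $q=|\mathcal X(\omega-\omega_*)|$, we have $\mathcal O(\omega)=\min\mathcal O+q^2$ and $\mathcal R(\omega)\ge\mathcal R(\omega_*)-2q\sqrt{\beta\mathcal R(\omega_*)}$. Both claims follow. ∎

Changing $X$ by a matrix of norm $\theta\sqrt{\gamma T}$, with $\theta\le1$, multiplies the ridge objective by $1+O(\theta)$ uniformly in $\omega$. We will use this together with (b).

We now rescale so that $\gamma=1$ and $\eta^2\le\log n$. For later use we allow a penalty $\omega^{\sf T}P\omega$ with $P\succeq I$, and $O(n)$ additional noise-free columns. Put

$$H(X)=\begin{pmatrix}P&-X/\sqrt T\\X^{\sf T}/\sqrt T&I\end{pmatrix},\qquad w=\begin{pmatrix}0\\r/\sqrt T\end{pmatrix},\qquad\mathcal S[M]=\begin{pmatrix}\tilde\Phi(M_{22})&0\\0&\Phi(M_{11})\end{pmatrix}.$$

The symmetric part of $H(X)$ is at least $I$, so $\|H(X)^{-1}\|\le1$ for every $X$. The vector $H(X)^{-1}w$ consists of the readout and the residual divided by $\sqrt T$, and $w^{\sf T}H(X)^{-1}w$ is the optimal value $L$.

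With $H_0=H(A)$, block inversion turns (2) into

$$\bar G^{-1}=H_0+\mathcal S[\bar G],\qquad\bar G=\begin{pmatrix}Q&F\\-F^{\sf T}&\tilde Q\end{pmatrix}. \tag{11}$$

For every inverse $N$ of this block form, $|N^{\sf T}w|=|Nw|$.

### A.2. The deterministic equations

We realize (11) as a ridge problem on a tree. This is the usual free model of a random matrix; see Helton et al. (2007) and Bandeira et al. (2023).

Expand $Z=\sum_aZ_a\chi_a$, with finitely many orthonormal random variables $\chi_a$. Let $\Theta_b$ range over the matrices

$$\frac1{\sqrt T}\begin{pmatrix}0&-Z_a\\0&0\end{pmatrix}\ (b=a),\qquad\frac1{\sqrt T}\begin{pmatrix}0&0\\Z_a^{\sf T}&0\end{pmatrix}\ (b=a').$$

Then $\mathcal S[M]=\sum_b\Theta_b^{\sf T}M\Theta_b=\sum_b\Theta_bM\Theta_b^{\sf T}$. On the $\ell^2$ space of finite words in the letters $b$, let $l_b$ prepend $b$. Put

$$\mathbf H=H_0\otimes1+\sum_b(\Theta_b\otimes l_b-\Theta_b^{\sf T}\otimes l_b^*).$$

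This is $H(A\otimes1+\mathbf Z)$ for $\mathbf Z=\sum_aZ_a\otimes(l_a+l_{a'}^*)$, and

$$\|\mathbf Z\|\le\|\mathrm EZ^{\sf T}Z\|^{1/2}+\|\mathrm EZZ^{\sf T}\|^{1/2}\le C\eta\sqrt n.$$

Removing the empty word leaves one copy of the tree for each letter. By the Schur complement formula, the block of $\mathbf H^{-1}$ at the empty word therefore solves (11).

Conversely, let $N$ be any solution with positive definite diagonal blocks. Put $\mathcal T(M)=N\mathcal S[M]N^{\sf T}$. The symmetric part $N_s$ satisfies $N_s\succeq NN^{\sf T}+\mathcal T(N_s)$, so $\sum_k\mathcal T^k$ converges on symmetric matrices. The vector whose component on the word $b_k\cdots b_1$ is

$$(-N\Theta_{b_k})\cdots(-N\Theta_{b_1})Nw$$

is thus square summable. Substitution shows that it equals $\mathbf H^{-1}(w\otimes\emptyset)$, for every vector $w$. This proves uniqueness in (2).

The sum of the outer products of these components is $\sum_k\mathcal T^k(\bar Gww^{\sf T}\bar G^{\sf T})$. Its diagonal blocks form the unique solution of (3). Consequently $\mathcal L$, $\operatorname{tr}\tilde\Omega$ and $\hat{\mathcal E}$ are the optimal value, the training error and the noise-averaged test error of the tree problem. In particular $\mathcal L=\operatorname{tr}\tilde\Omega+\operatorname{tr}(P\Omega)$.

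All of this remains true when a symmetric block-diagonal $\Delta$ with $\|\Delta\|\le\frac12$ is added to $H_0$. Call $\bar G_\Delta$ the resulting solution. The resolvent identity and $|\mathbf H^{-1}(w\otimes\emptyset)|^2\le\mathcal L$ give

$$\|\bar G_\Delta-\bar G\|\le2\|\Delta\|,\qquad|w^{\sf T}(\bar G_\Delta-\bar G)w|\le2\|\Delta\|\mathcal L. \tag{12}$$

### A.3. Proof of Theorem 1

We replace $Z$ by $Z^\circ$, with columns $z_t$. With probability tending to one this multiplies $L$ by $1+O(1/n)$, and it changes the map $\mathcal S$ by $O(1/n)$.

Let $\zeta_t=(z_t,0)/\sqrt T$, and let $f_t$ be the $t$-th basis vector of the second block. Then $H(X)=H_0+Y$, where

$$Y=\sum_t(f_t\zeta_t^{\sf T}-\zeta_tf_t^{\sf T}),\qquad\|Y\|\prec1.$$

Put $G=H(X)^{-1}$ and $M=\mathrm EG$.

**Lemma 2.** *For every deterministic vector $w$, $\ |(\mathrm E[YG]-\mathcal S[M]M)w|\le n^{-1/2+\epsilon}|H_0^{-1}w|$.*

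*Proof.* Normalize $|H_0^{-1}w|=1$ and put $x=Gw$. From $G=H_0^{-1}-GYH_0^{-1}$ we get $|x|\prec1$.

Sums over $t'$ below run over $|t'-t|\le2\ell$. Let $Y_t$ be the part of $Y$ with these indices, and let $G_t=(H_0+Y-Y_t)^{-1}$. Locality gives two independence properties.

- If $|t'-t|\le\ell$, then $(z_t,z_{t'})$ is independent of $G_t$.
- Otherwise, $z_t$ is independent of $(z_{t'},G_t)$.

Since $G_tw-x=G_tY_tx$, we have

$$\sum_t|G_tw-x|^2\prec1,\qquad\sum_{t,t'}\big(|\zeta_{t'}^{\sf T}G_tw|^2+|f_{t'}^{\sf T}G_tw|^2\big)\prec1. \tag{13}$$

*Second block.* The $t$-th entry of this block of $Yx$ is $\zeta_t^{\sf T}x$. From $G=G_t-G_tY_tG$,

$$\zeta_t^{\sf T}x=\zeta_t^{\sf T}G_tw-\sum_{t'}(\zeta_t^{\sf T}G_tf_{t'})\,\zeta_{t'}^{\sf T}x+\sum_{t'}(\zeta_t^{\sf T}G_t\zeta_{t'})\,f_{t'}^{\sf T}x.$$

The first term is centered. By independence and (9),

$$\zeta_t^{\sf T}G_tf_{t'}\prec n^{-1/2},\qquad\zeta_t^{\sf T}G_t\zeta_{t'}=\Phi((G_t)_{11})_{tt'}+O_\prec(n^{-1/2}).$$

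In the last expression we may replace $G_t$ by $G$, because their difference has rank $O(\ell)$, and then $G$ by $M$, by (9). The errors in the coefficients form band matrices of width $O(\ell)$, which have norm $O_\prec(n^{-1/2})$. Taking expectations proves the claim for this block.

*First block.* For a unit vector $v$ supported on the first block, $v^{\sf T}Yx=-\sum_t(v^{\sf T}\zeta_t)f_t^{\sf T}x$. From $G=G_t-GY_tG_t$,

$$f_t^{\sf T}x=f_t^{\sf T}G_tw-\sum_{t'}(f_t^{\sf T}Gf_{t'})\,\zeta_{t'}^{\sf T}G_tw+\sum_{t'}(f_t^{\sf T}G\zeta_{t'})\,f_{t'}^{\sf T}G_tw.$$

By (9), the coefficients in parentheses are within $O_\prec(n^{-1/2})$ of their means. Replacing them by their means changes $v^{\sf T}Yx$ by $O_\prec(n^{-1/2})$. This follows from Cauchy–Schwarz, (13) and $\sum_t(v^{\sf T}\zeta_t)^2\prec1$.

After this replacement, the first and third terms contribute nothing in expectation. By the two independence properties, the second contributes

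$$\sum_{t,t'}(M_{22})_{tt'}\,v^{\sf T}\mathrm E[\zeta_t\zeta_{t'}^{\sf T}]\,\mathrm E[G_tw].$$

Since $\|\mathrm E\zeta_t\zeta_{t'}^{\sf T}\|\prec1/n$, (13) lets us replace $\mathrm E[G_tw]$ by $Mw$ at a cost $O_\prec(n^{-1/2})$. The result is $v^{\sf T}\mathcal S[M]Mw$. ∎

Following Haagerup and Thorbjørnsen (2005), we view $M$ as close to the exact solution of a perturbed equation. Let $N=(H_0+\mathcal S[M])^{-1}$. Since $H_0M+\mathrm E[YG]=I$,

$$N-M=N(\mathrm E[YG]-\mathcal S[M]M).$$

Lemma 2 gives $\|N-M\|\prec n^{-1/2}$. For $w=(0,r/\sqrt T)$, the resolvent identity gives $|Nw|\prec|H_0^{-1}w|\prec|\bar Gw|\le\mathcal L^{1/2}$. Lemma 2 then also gives $w^{\sf T}(N-M)w\prec n^{-1/2}\mathcal L$.

By uniqueness, $N=\bar G_\Delta$ with $\Delta=\mathcal S[M-N]$. So (12) yields $\mathrm EL-\mathcal L\prec n^{-1/2}\mathcal L$. Finally, the gradient of $L$ in $Z$ has Frobenius norm at most $|Gw|^2/\sqrt T\prec\mathcal L/\sqrt n$. An application of (9) concludes the proof. ∎

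### A.4. Proof of Theorem 2

Let $\mathcal R(\omega)=\frac1{\hat T}|\hat r-\hat A^{\sf T}\omega|^2+\omega^{\sf T}\hat\Sigma\omega$. Adding $\theta\mathcal R$ to the objective appends noise-free columns and changes $P$. Theorem 1 therefore applies to the new optimal value, whose equivalent is at most $\mathcal L+\theta\hat{\mathcal E}$.

By Assumption 3 and the bounds on $\|Z\|$ and $\|\mathbf Z\|$, Lemma 1(a) applies with $\beta\le C\log n$, both to the random problem and to the tree problem. Comparing the two difference quotients at $\theta=n^{-1/4}$ gives

$$|\mathcal R(\omega_\gamma)-\hat{\mathcal E}|\le n^{-1/4+\epsilon}(\mathcal L+\hat{\mathcal E}).$$

Given the training run, $\hat E_\gamma$ has mean $\mathcal R(\omega_\gamma)$, and $\hat E_\gamma^{1/2}$ is $\sqrt{L/\hat T}$-Lipschitz in $\hat Z$. The bound on the test error follows from (9).

The same argument with $\mathcal R(\omega)=|\omega|^2$ compares $|\omega_\gamma|^2$ with $\operatorname{tr}\Omega$. Subtracting from Theorem 1 gives the training error. ∎

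## Appendix B. Proof of Proposition 1 and Corollary 1

*Proof of Proposition 1.* We may assume $r\ne0$. We first show that, for some $\theta>0$, with probability tending to one,

$$|X^{\sf T}\omega-br|\ge\theta\eta\sqrt T\,|\omega|\qquad\text{for all }(\omega,b)\in\mathbb R^{n+1}. \tag{14}$$

Let $k_t=h_t-\eta\varepsilon_t=\mathrm Eh_t+W(x_{t-1}-\mathrm Ex_{t-1})$. Work on the event that $\|Z\|\le C\eta\sqrt T$ and $\sum_{t=2}^T(k_{t,i}^2+\varepsilon_{t,i}^2)\le CT$ for all $i$. Its probability tends to one.

Equip the pairs $(\omega,b)$ with the norm $\big(|\omega|^2+|A^{\sf T}\omega-br|^2/(\eta^2T)\big)^{1/2}$. A pair with $|\omega|=1$ that violates (14) has norm at most $C$. The set of pairs with $|\omega|=1$ and norm at most $C$ has a deterministic $(\theta/C)$-net of size $(C/\theta)^{n+1}$, whatever $A$ is. A violation forces $|X^{\sf T}\omega-br|\le2\theta\eta\sqrt T$ at a net point.

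Fix a net point, and fix $c_1$ with $\limsup n/T<c_1<1$. Let $I_t=\{i:|k_{t,i}|,|\varepsilon_{t,i}|\le C_1\}$. Call $t\ge2$ regular if $\sum_{i\in I_t}\omega_i^2\ge\frac12$. For large $C_1$, Markov's inequality gives at least $c_1T$ regular times on our event.

Condition on the past, on $I_t$, and on the coordinates of $\varepsilon_t$ outside $I_t$. The variables $x_{t,i}/\eta$, $i\in I_t$, are then independent. Their densities are bounded, because $\varphi'$ is bounded below on compact sets. A unit linear combination of independent variables with densities at most $C$ has density at most $\sqrt2C$ (Rudelson and Vershynin, 2015, Theorem 1.2).

At a regular time, $\exp(-(\omega^{\sf T}x_t-br_t)^2/\theta^2\eta^2)$ therefore has conditional mean at most $C\theta$. Multiplying over regular times bounds the probability for this net point by $e^{4T}(C\theta)^{c_1T}$. For small $\theta$, the union bound proves (14).

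By (14), $XX^{\sf T}/T\succeq\theta^2\eta^2I$ and $|\omega_0|^2\le E_0/(\theta\eta)^2$. The first claim follows from $L_\gamma\le E_0+\gamma|\omega_0|^2$. Moreover $\omega_0-\omega_\gamma=\gamma(XX^{\sf T}/T+\gamma I)^{-1}\omega_0$, so

$$|X^{\sf T}(\omega_0-\omega_\gamma)|/\sqrt T\le C\gamma\eta^{-2}E_0^{1/2}.$$

Assumption 3, (9) and (14) give $\hat X\hat X^{\sf T}/\hat T\preceq CXX^{\sf T}/T$, and the second claim follows. ∎

*Proof of Corollary 1.* The entries of $k_t=Wz_{t-1}+\eta\varepsilon_t$ are centered Gaussian variables with variance $O(\eta^2)$. By Taylor's formula, $e_t=x_t-x_t^0-z_t$ satisfies

$$|e_t|\le\varrho|e_{t-1}|+C\Big(\sum_ik_{t,i}^4\Big)^{1/2}.$$

Hence $\mathrm E|e_t|^2\le Cn\eta^4\le Cn^{-2a}\eta^2$. Appendix A applies to the matrix with columns $x_t^0+z_t$. Lemma 1(b) transfers its conclusions to $X$. ∎

## Appendix C. Proof of Proposition 2

Let $\mathbf W$ be the standard Gaussian matrix formed by the columns of $\sqrt nW/g$, the vector $\mathbf g_0=m/\delta$, and all the noise vectors, including auxiliary independent copies. Then $h_t=\mathbf Wy_t$. The vector $y_t$ consists of the block $gx_{t-1}/\sqrt n$, the entry $\delta u_t$, and the entry $\eta$ in the position of $\varepsilon_t$.

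An *exploration* is a sequence of at most $(\log n)^C$ queries $y$. Each query is a function of the previous answers $\mathbf Wy$ and of randomness independent of $\mathbf W$. We write $\langle\cdot\rangle_n$ for the average of the $n$ entries of a vector. The next lemma rests on the conditioning technique of Bolthausen (2014).

**Lemma 3 (Explorations).** *Let $\mathcal Y$ be the span of the queries. Given the exploration, $\mathbf W$ restricted to $\mathcal Y^\perp$ is still standard Gaussian. The following hold uniformly over $y,y'\in\mathcal Y$ with $|y|\le C$.*

*(a) For each fixed $\theta>0$, outside an event of probability $e^{-c_0n}$, we have $|\mathbf Wy'|\le2\sqrt n|y'|$ and*

$$\langle\varphi(\mathbf Wy)^2\rangle_n\ge\mathrm E\varphi(|y|\xi)^2-\theta,\qquad\langle\varphi'(\mathbf Wy)^2(\mathbf Wy')^2\rangle_n\le\big(\mathrm E\varphi'(|y|\xi)^2+\theta\big)|y'|^2.$$

*(b) We have $|\mathbf Wy'|_\infty\prec|y'|$. The average of a product of boundedly many factors of the form $\varphi(\mathbf Wy)$ or $\mathbf Wy$ is within $O_\prec(n^{-1/2})$ of its Gaussian mean, computed as if the vectors $y$ were deterministic.*

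*Proof.* Orthonormalize the queries in order, adding an arbitrary new direction when a query is redundant. By induction and rotational invariance, the answers to the orthonormalized queries are independent $\mathcal N(0,I_n)$ vectors, independent of the rest of $\mathbf W$.

In these coordinates, each average is one of independent terms, indexed by a ball of polylogarithmic dimension. Take a net of polynomially small mesh, which has $e^{(\log n)^C}$ points. Apply Bernstein's inequality for (a). For (b), truncate the Gaussian entries at $\log n$ and apply Hoeffding's inequality.

For the last inequality in (a), let $(h,k)$ be a centered Gaussian pair, and write $k$ as a multiple of $h$ plus an independent term. Since $\varphi'(h)^2$ decreases with $|h|$, Chebyshev's association inequality gives $\mathrm E\varphi'(h)^2k^2\le\mathrm E\varphi'(h)^2\,\mathrm Ek^2$. ∎

Choose $v_-<\sigma^2$, $\theta>0$ and $\varrho<1$ such that

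$$g^2\big(\mathrm E\varphi'(\sqrt{v_-}\xi)^2+\theta\big)\le\varrho^2,\qquad V(v)-v\ge2g^2\theta\ \text{ on }[0,v_-].$$

A *segment* is a solution of (1) over at most $2\ell$ steps, started at a time $t_0$ from a field $\mathbf Wy_{t_0}$ produced by an exploration. It is *warm* if $v_-\le|y_{t_0}|^2\le C$. By Lemma 3(a), $|y_{t+1}|^2\ge V(|y_t|^2)-g^2\theta$. So warm segments stay warm, and the network becomes warm a bounded number of steps after time $-n$.

**Lemma 4 (Jacobians).** *Each of the following fails with probability at most $e^{-c_0n}$.*

*(a) Along a warm segment, $\|\partial x_{t+k}/\partial x_t\|\le C\varrho^k$. Also $\|(\alpha W)^k\|\le C\varrho^k$ for all $k$.*

*(b) Two segments that are warm at time $t_0$, and share their input and noise afterwards, are within $n^{-4}$ at time $t_0+\ell$.*

*Proof.* (a) Let $J=\partial x_{t+k}/\partial x_t$, and let $p$ be an independent uniform unit vector. Propagating $p$ along the segment extends the exploration by $k$ queries. Lemma 3(a) shows that $|Jp|\le\varrho^k$, except with probability $e^{-c_1n}$, where $c_1$ does not depend on $k$.

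On the other hand, given $J$, the vector $p$ has overlap at least $\theta_1$ with a top singular vector with probability at least $e^{-c_1n/2}$, if the constant $\theta_1$ is small. Therefore

$$\mathrm P(\text{the segment is warm},\ \|J\|>\varrho^k/\theta_1)\le e^{-c_1n/2}.$$

The same argument with $\varphi'$ replaced by $\alpha$ bounds $(\alpha W)^k$ for a large fixed $k$. Submultiplicativity extends the bound to all $k$, after slightly increasing $\varrho$.

(b) Join each initial field $h$ to $\sigma\varepsilon'$, with $\varepsilon'$ a new noise vector, along the arc $h\cos\vartheta+\sigma\varepsilon'\sin\vartheta$. Every point of the arc starts a warm segment, and the arc has length $O(\sqrt n)$. Integrate (a) along it. The exceptional $\vartheta$ contribute an exponentially small amount, by Fubini's theorem and the crude bound $(C\|W\|)^{\ell}$. ∎

Let $x_t^\circ$ be the state at time $t$ of the segment started at $t-\ell$ from the field $\sigma\tilde\varepsilon_{t-\ell}$, where $\tilde\varepsilon$ is auxiliary noise. Fix $k_0$ with $C\varrho^{k_0}\le\frac14$. Work on the event that $\|W\|\le3g$ and that Lemma 4 holds for the polynomially many segments involved.

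By Lemma 4(b), $|x_t-x_t^\circ|\le n^{-3}$ at $k_0$ consecutive times near $-n+\ell$. Suppose that this bound holds at time $t$. Taylor's formula for $k_0$ steps of (1), followed by Lemma 4(b) to move the starting time, gives

$$|x_{t+k_0}-x^\circ_{t+k_0}|\le\tfrac14n^{-3}+Cn^{-6}+n^{-4}\le n^{-3}. \tag{15}$$

So the bound holds up to time $T$. By continuity, every $k_0$-step Jacobian along the true trajectory then has norm at most $\frac12$.

For all $(W,m)$ outside a set of exponentially small probability, these statements fail with exponentially small conditional probability. On the failure event we use the crude bounds $|x_t|\le C\sqrt n$ and $(C\|W\|)^\ell$. Averaging $x_t^\circ$ over $\tilde\varepsilon$ gives a function of the last $\ell$ noise vectors. Both parts of Assumption 2 follow. ∎

## Appendix D. Proof of Theorem 3

We write $\mathrm E_\varepsilon$ for the expectation given $(W,m)$, and put $\delta_*=\delta+n^{-1/2}$. The plan is to split $X$ into a signal of polylogarithmic rank and the states of the undriven network, and then to solve (2) and (3).

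### D.1. The signal

We first describe a single node of an infinite network, in the spirit of Yang (2019). Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian variables. List their normalized Hermite monomials of positive degree as $\mathsf p_1,\mathsf p_2,\dots$, in such a way that $\mathsf p_l$ involves only $\xi_0,\dots,\xi_{l-1}$.

The rule $\mathsf U\mathsf p_l=\xi_l$ defines an isometry of the space of centered $L^2$ variables. Call $\xi_0$ and the monomials of degree at least two *roots*. Every monomial is uniquely of the form $\mathsf U^k\mathsf p$ with $\mathsf p$ a root, and we call $k$ its *level*.

Let $\psi(b,v)=\mathrm E\varphi(b+\sqrt v\xi)$. For $\mathsf b$ in the closed linear span of the $\xi_l$, with Wick powers ${:}\mathsf b^p{:}$, put

$$\Psi(\mathsf b,v)=\psi(\mathsf b,v-\|\mathsf b\|_2^2)=\sum_{p\text{ odd}}\frac{\alpha_p(v)}{p!}\,{:}\mathsf b^p{:}.$$

We have $|\alpha_p(v)|\le\|\varphi\|_\infty\sqrt{p!}\,v^{-p/2}$ and $\alpha_p'=\alpha_{p+2}/2$. Within distance $O(\theta)$ of $(0,\sigma^2)$, the map $\Psi$ is therefore Lipschitz in $v$ and $(\alpha+O(\theta))$-Lipschitz in $\mathsf b$. Its part of degree at least three is $O(\theta^2)$-Lipschitz in $\mathsf b$.

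Since $g\alpha<1$, the recursion

$$\mathsf b_t=\delta u_t\xi_0+g\mathsf U\mathsf a_{t-1},\qquad\mathsf a_t=\Psi(\mathsf b_t,v_t) \tag{16}$$

has a unique two-sided solution of norm $O(\delta)$. By (6), $\langle\mathsf b_t,\mathsf b_{t'}\rangle=C_{tt'}$.

The variable $\mathsf i_t=\mathsf a_t-g\alpha_1(v_t)\mathsf U\mathsf a_{t-1}$ is a combination of roots, and $n\langle\mathsf i_t,\mathsf i_{t'}\rangle=\Gamma_{tt'}$. Let $\mathcal D$ multiply level $k$ by $\nu^{-2}\lambda^{-2k}D_k$. Lemma 7 will show that $\mathcal D$ and $\mathcal D^{-1}$ are bounded. Then

$$\mathsf a_t=\sum_{k\ge0}\Big(\prod_{j=0}^{k-1}g\alpha_1(v_{t-j})\Big)\mathsf U^k\mathsf i_{t-k},\qquad K_{tt'}=n\langle\mathsf a_t,\mathcal D\mathsf a_{t'}\rangle. \tag{17}$$

*Truncation.* Let $p_0=\lceil2/a\rceil$ and $\mathcal I_0=\emptyset$. Let $\mathcal I_{j+1}$ consist of all $\mathsf U^k\mathsf p$ with $k\le\ell$, where $\mathsf p$ is a root of degree at most $p_0$ in the variables $\xi_0$ and $\mathsf U\mathcal I_j$. By (17), the distances $\epsilon_j=\sup_t\operatorname{dist}(\mathsf a_t,\operatorname{span}\mathcal I_j)$ satisfy

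$$\epsilon_{j+1}\le C(\delta^2\epsilon_j+\delta^{p_0}+\varrho^\ell).$$

So $\mathcal I=\mathcal I_{p_0}$ has polylogarithmic size, and the projection $\mathsf a_t^*$ of $\mathsf a_t$ on its span is within $Cn^{-2}$ of $\mathsf a_t$. The set $\mathcal I$ is the same for both runs. Put

$$\mathsf b_t^*=\delta u_t\xi_0+g\mathsf U\mathsf a^*_{t-1},\qquad\sigma_t^2=v_t-\|\mathsf b_t^*\|_2^2.$$

*Realization.* Query $\mathbf g_0$, then go through the $\mathsf p_l\in\mathcal I$ by increasing $l$. Evaluate $\mathsf p_l$ entrywise at $\xi_j=\mathbf g_j$. Orthonormalize the result against the previous vectors to obtain $e_l\in\mathbb R^n$, and set $\mathbf g_l=\sqrt nWe_l/g$.

This is an exploration with orthonormal queries, so the $\mathbf g_l$ are independent $\mathcal N(0,I_n)$ vectors. Let $\mathrm{ev}$ denote entrywise evaluation, and let $\Lambda$ be the isometry $\mathsf p_l\mapsto e_l$. By Lemma 3(b), the evaluated monomials are nearly orthogonal. Hence

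$$\|n^{-1/2}\mathrm{ev}-\Lambda\|\prec n^{-1/2}\quad\text{on }\operatorname{span}\mathcal I. \tag{18}$$

Define $a_t=\sqrt n\Lambda\mathsf a_t^*$ and $b_t=Wa_{t-1}+mu_t=\mathrm{ev}(\mathsf b_t^*)$. Since $\psi(b_t,\sigma_t^2)=\mathrm{ev}\,\Psi(\mathsf b_t^*,v_t)$ and $\mathrm E|\mathrm{ev}\,\mathsf f|^2=n\|\mathsf f\|_2^2$, we get

$$|b_t|_\infty\prec\delta,\qquad\mathrm E|\psi(b_t,\sigma_t^2)-a_t|^2\le n^\epsilon\delta_*^2. \tag{19}$$

Let $B$ have columns $\sqrt n\,\mathsf a_t^*$, so that $[a_1,\dots,a_T]=\Lambda B$. The entries of $K-B^{\sf T}\mathcal DB$ are $O(n^{-3})$, and likewise for the other two blocks. By the Woodbury identity, (8) becomes

$$\hat B\hat B^{\sf T}/\hat T\preceq C(I+BB^{\sf T}/T). \tag{20}$$

### D.2. Two copies of the network

Start a segment at time $t_0$ from the field $b_{t_0}+\sigma_{t_0}\tilde\varepsilon_{t_0}$. Let primes denote a copy with the same $W,m,u$ and independent noise. Write $b_t=\mathbf W\bar y_t$ and $w_t=y_t-\bar y_t$. As in Shen and Hu (2025), consider the residual

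$$\zeta_t=\varphi(h_t)-\psi(b_t,\sigma_t^2)-\alpha(h_t-b_t).$$

Let $\mathcal F_t$ be generated by the exploration of D.1 and by the fields of both copies before time $t$.

**Lemma 5.** *For $t>t_0$, we have $w_t^{\sf T}w_t'\prec n^{-1/2}$. Given $\mathcal F_t$, the pairs $(h_{t,i},h'_{t,i})$ are independent over $i$, and*

$$\mathrm E[\zeta_{t,i}\zeta'_{t,i}\mid\mathcal F_t]=\big(\partial_b\psi(b_{t,i},\sigma_t^2)-\alpha\big)^2w_t^{\sf T}w_t'+O_\prec(\delta_*/n). \tag{21}$$

*If $u=0$, the right-hand side is $O_\prec(n^{-3/2})$. In that case also $\mathrm E[f(h_{t,i})f(h'_{t,i})\mid\mathcal F_t]\prec1/n$ for every smooth even $f$ with polynomially bounded derivatives and $\mathrm Ef(\sigma\xi)=0$.*

*Proof.* Let $\Pi_0$ project on the span of the queries of D.1. We claim that, up to errors $O_\prec(n^{-1/2})$,

$$|y_j|^2=v_j,\qquad\Pi_0y_j=\bar y_j,\qquad y_j^{\sf T}y_k=C_{jk}\ (j\ne k),\qquad y_j^{\sf T}y_k'=C_{jk}. \tag{22}$$

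We prove these in order. By Lemma 3(b), each quantity obeys a contracting recursion up to $O_\prec(n^{-1/2})$, so the errors do not accumulate.

- The first relation is exact at $t_0$, and its recursion is that of $v_j$ in (6).
- The second is also exact at $t_0$. Identify $\Pi_0y_j$ with a linear combination $\mathsf b$ of the $\xi_l$. By (18) and Lemma 3(b), $e_l^{\sf T}x_j/\sqrt n=\langle\mathsf p_l,\Psi(\mathsf b,|y_j|^2)\rangle+O_\prec(n^{-1/2})$. So the recursion is (16), projected on $\operatorname{span}\mathcal I$.
- The last two follow from the second when one of the times is $t_0$, because the other vector has no component on that auxiliary noise. Otherwise, Mehler's formula gives the recursion of $C_{jk}$ in (6).

By (22), the vectors $w_j,w_j'$ have squared norms $\sigma_j^2$ and are orthogonal to one another and to the range of $\Pi_0$, all up to $O_\prec(n^{-1/2})$. Hence the projections of $w_t$ and $w_t'$ on the space explored in $\mathcal F_t$ have norm $O_\prec(n^{-1/2})$.

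By Lemma 3, given $\mathcal F_t$, the pairs $(h_{t,i},h'_{t,i})$ are independent and Gaussian. Their means are $b_{t,i}+O_\prec(n^{-1/2})$, their variances are $\sigma_t^2+O_\prec(n^{-1/2})$, and their covariance is

$$\rho=w_t^{\sf T}w_t'+O_\prec(1/n)\prec n^{-1/2}.$$

For such a pair, Taylor's formula in $\rho$ and Gaussian integration by parts give

$$\mathrm Ef(h)f(h')=\sum_{p=0}^2\frac{\rho^p}{p!}\,\mathrm Ef^{(p)}(h)\,\mathrm Ef^{(p)}(h')+O_\prec(n^{-3/2}).$$

Take for $f$ the function that defines $\zeta_{t,i}$. The function $\psi$ is odd in $b$, with $\partial_b\psi(0,\sigma^2)=\alpha$, and $\sigma_t^2=\sigma^2+O(\delta^2)$. Therefore

$$\mathrm Ef\prec\delta_*n^{-1/2},\qquad\mathrm Ef'=\partial_b\psi(b_{t,i},\sigma_t^2)-\alpha+O_\prec(n^{-1/2})\prec\delta_*,\qquad\mathrm Ef''\prec\delta_*.$$

This proves (21). When $u=0$, we have $b_t=0$ and $\sigma_t=\sigma$, and $\delta_*$ may be replaced by $n^{-1/2}$. For an even centered $f$, both $\mathrm Ef$ and $\mathrm Ef'$ are then $O_\prec(n^{-1/2})$, which gives the last claim. ∎

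### D.3. Separation of signal and noise

For the rest of this appendix, $Z$ is the matrix whose column $z_t$ is the state of the *undriven* segment started at $t-\ell$ from $\sigma\tilde\varepsilon_{t-\ell}$. It is stationary and does not involve $m$. It is centered because $\varphi$ is odd. By Lemma 4 it is local, with probability tending to one over $W$. Put

$$\Sigma_q=\mathrm E_\varepsilon z_{t+q}z_t^{\sf T},\qquad S=\nu^2\sum_{k\ge0}(\alpha W)^k(\alpha W^{\sf T})^k.$$

**Lemma 6.** *We have $\|X-\Lambda B-Z\|/\sqrt T\leftrightarrow0$, and likewise for the test run. With probability tending to one, $\|\Sigma_q-(\alpha W)^qS\|_F\le n^{1/10}$ for $0\le q\le\ell$.*

The second statement is a rigorous counterpart, for this model, of the linear equivalence of Shen and Hu (2025) and Clark (2026).

*Proof.* Let column $t$ of $X^\circ$ be the state of the driven segment of D.2 started at $t_0=t-\ell$. By (15) and Lemma 4(b), $\|X-X^\circ\|_F\leftrightarrow0$.

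*Fluctuations.* Interpolate linearly between the inputs, and between the initial fields, of the driven and undriven segments. All intermediate segments are warm. Integrating Lemma 4(a), as in its part (b), shows that the states differ by $O(\delta\sqrt n)$. By Lemma 3(b), the fields then differ by $O_\prec(\delta)$ in each coordinate.

Telescoping the products of Jacobians, we find that the differential of $X^\circ-Z$ in the noise has norm $O_\prec(\delta)$. Pisier's inequality gives

$$\|X^\circ-Z-\mathrm E_\varepsilon X^\circ\|\prec\delta\sqrt n.$$

*Mean.* Along a segment, let $N_t=\mathrm E_\varepsilon x_t-a_t$. We have $w_t^{\sf T}w_t'=\frac{g^2}n(x_{t-1}-a_{t-1})^{\sf T}(x'_{t-1}-a_{t-1})$. The two copies are independent given $(W,m)$, and $b_t$ is a function of $(W,m)$. So (21) gives

$$\mathrm E|\mathrm E_\varepsilon\zeta_t|^2=\mathrm E\,\zeta_t^{\sf T}\zeta_t'\le n^\epsilon\big(\delta^2\,\mathrm E|N_{t-1}|^2+\delta_*\big).$$

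By the definition of $\zeta_t$,

$$N_t=\alpha WN_{t-1}+\mathrm E_\varepsilon\zeta_t+\big(\psi(b_t,\sigma_t^2)-a_t\big),$$

and only the last term is present at $t_0$. Let $N_*^2=\max_t\mathrm E|N_t|^2$. Lemma 4(a) and (19) give $N_*\le n^\epsilon(\delta N_*+\delta_*^{1/2})$. Since $\delta\le n^{-a}$, we conclude that $N_*\to0$. This proves the first statement.

*Covariance.* Along an undriven segment, $x_t=\alpha Wx_{t-1}+\iota_t$ with $\iota_t=\zeta_t+\alpha\eta\varepsilon_t$. For $k<t$, Lemma 5 gives $x_k^{\sf T}x_k'\prec\sqrt n$. Conditioning on $\mathcal F_t$, we get

$$\mathrm E\|\mathrm E_\varepsilon\iota_tx_k^{\sf T}\|_F^2=\mathrm E[(\zeta_t^{\sf T}\zeta_t')(x_k^{\sf T}x_k')]\le n^\epsilon.$$

By conditional independence over $i$, each off-diagonal entry of $\mathrm E_\varepsilon\zeta_t\zeta_t^{\sf T}$ has mean square at most $n^{-3+\epsilon}$. Integration by parts gives $\mathrm E_\varepsilon\zeta_t\varepsilon_t^{\sf T}=\eta\operatorname{diag}(\mathrm E_\varepsilon\varphi'(h_t)-\alpha)$.

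For the diagonal entries, apply the last claim of Lemma 5 to $\varphi'-\alpha$ and to $(\varphi(h)-\alpha h)^2-\nu^2+\alpha^2\eta^2$. Altogether,

$$\mathrm E\|\mathrm E_\varepsilon\iota_t\iota_t^{\sf T}-\nu^2I\|_F^2\le n^\epsilon.$$

The covariances along the segment thus satisfy the recursions of the linear network with matrix $\alpha W$ and noise variance $\nu^2$, up to Frobenius errors $n^\epsilon$ in mean square. Sum these recursions using Lemma 4(a). Lemma 4(b) allows $z_t$ and $z_{t+q}$ to be read on one segment, which completes the proof. ∎

### D.4. The memory curve

Normalized traces of polynomials in $W/g$ and its transpose converge in probability to the traces $\tau$ of the same polynomials in a standard circular element $\mathfrak c$. Moments of free circular elements count the non-crossing pairings of each letter with its own adjoint (see Mingo and Speicher, 2017). In particular, words with unequal numbers of $\mathfrak c$ and $\mathfrak c^*$ have zero trace.

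Put $\mathfrak s=\sum_k\lambda^{2k}\mathfrak c^k\mathfrak c^{*k}$. By Lemma 4(a), the series converges in norm and $1\preceq\mathfrak s\preceq C$. The spectral law of $\mathfrak s$ was studied by Zavatone-Veth (2026).

**Lemma 7.** *The unique positive solution of (5) is $D_k=\lambda^{2k}\tau(\mathfrak c^{*k}\mathfrak s^{-1}\mathfrak c^k)$.*

*Proof.* For $z\ge0$, put $D_k(z)=\lambda^{2k}\tau(\mathfrak c^{*k}(\mathfrak s+z)^{-1}\mathfrak c^k)$. Then

$$zD_0(z)+\sum_kD_k(z)=1. \tag{23}$$

Read a product of factors $\mathfrak c^k\mathfrak c^{*k}$ as a lattice path. A non-crossing pairing joins only steps of equal height. We may therefore replace $\mathfrak c^k$ by $\mathfrak c_1\cdots\mathfrak c_k$, with free circular $\mathfrak c_j$. Thus $\mathfrak s=1+\lambda^2\mathfrak c_1\mathfrak s'\mathfrak c_1^*$, where $\mathfrak s'$ is the copy of $\mathfrak s$ built from $\mathfrak c_2,\mathfrak c_3,\dots$

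Let $\mathfrak r=(\mathfrak s+z)^{-1}$, and let $\mathfrak b$ be in the algebra of $\mathfrak c_2,\mathfrak c_3,\dots$ Free Gaussian integration by parts in the first letter gives

$$\tau(\mathfrak c_1\mathfrak b\mathfrak c_1^*\mathfrak r)=\tau(\mathfrak r)\big[\tau(\mathfrak b)-\lambda^2\tau(\mathfrak c_1\mathfrak s'\mathfrak b\mathfrak c_1^*\mathfrak r)\big].$$

Hence $\lambda^2\tau(\mathfrak c_1\mathfrak b\mathfrak c_1^*\mathfrak r)=\tau((\mathfrak s'+z')^{-1}\mathfrak b)$, with $z'=1/(\lambda^2D_0(z))$. It follows that $D_{k+1}(z)=D_k(z')$.

Iterate $z\mapsto z'$ from $z_0=0$, so that $D_{k+j}(0)=D_j(z_k)$. Then (23) at $z_{k+1}=1/(\lambda^2D_k)$ reads $z_{k+1}D_{k+1}=D_0+\dots+D_k$, which is (5). Each term of that recursion increases with $D_0$, so the normalization determines $D_0$. ∎

**Lemma 8.** *Let $f$ be a fixed Lipschitz function on $[0,\infty)$. Let $\mathcal D_f$ multiply level $k$ by $\tau(\mathfrak c^{*k}f(\nu^2\mathfrak s)\mathfrak c^k)$. Then $\|\Lambda^{\sf T}f(\Sigma_0)\Lambda-\mathcal D_f\|\leftrightarrow0$.*

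*Proof.* We first replace $\Sigma_0$ by $S$. Build vectors $e_l'$ from the same $W$ and an independent copy of $m$, and put $o_{lk}=e_l^{\sf T}e'_k$. By (18) and Lemma 3(b), up to $O_\prec(n^{-1/2})$, $o_{lk}$ is the correlation of $\mathsf p_l$ and $\mathsf p_k$ evaluated on two Gaussian families with cross-covariance $o$. Here $o_{0k}=o_{l0}=0$.

This correlation vanishes if the degrees differ. In degree one it equals an earlier entry of $o$. In higher degree it is at most a constant times the square of the largest earlier entry. Induction over the polylogarithmically many indices gives $o_{lk}\prec n^{-1/2}$.

The matrix $\Delta=f(\Sigma_0)-f(S)$ depends on $W$ only, and $\|\Delta\|_F\le Cn^{1/10}$ by Lemma 6. Thus, with probability tending to one,

$$\sum_l\mathrm E[|\Delta e_l|^2\mid W]\le\|\Delta\|_F^2\sum_l\|\mathrm E[e_le_l^{\sf T}\mid W]\|_F=\|\Delta\|_F^2\sum_l\mathrm E[o_{ll}^2\mid W]^{1/2}\le n^{-1/4}.$$

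It remains to treat $f(S)$. Continue the orthonormalization to extend $\Lambda$ to an isometry $\Lambda_+$ on the span of $\mathcal I\cup\mathsf U\mathcal I$. This needs no further query, and (18) still holds. By Lemma 3,

$$W=g\Lambda_+\mathsf U\Lambda^{\sf T}+\tilde W(I-\Lambda\Lambda^{\sf T})+O_\prec(n^{-1/2})$$

in operator norm, where $\tilde W$ is a copy of $W$ independent of $\Lambda_+$.

For a fixed word $\pi$ in a matrix and its transpose, orthogonal invariance and concentration on the sphere give $\|\Lambda_+^{\sf T}\pi(\tilde W)\Lambda_+-\tau(\pi(g\mathfrak c))I\|\leftrightarrow0$. Expanding the word shows that $\Lambda^{\sf T}\pi(W)\Lambda$ is within $o(1)$ of a deterministic matrix. That matrix is block diagonal over the roots, with a common block that depends only on $\pi$, $g$ and $\ell$.

To identify the block, repeat the computation with $\ell$ held fixed and with the single root $\xi_0$. The columns of $\Lambda$ are then $(W/g)^k\mathbf g_0/\sqrt n+o(1)$, and $\mathbf g_0$ is independent of $W$. So the entries of the block are $\tau(\mathfrak c^{*k}\pi(g\mathfrak c)\mathfrak c^{k'})$, for every value of $\ell$.

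Finally, approximate $f(S)$ and $f(\nu^2\mathfrak s)$ in norm by the same combination of balanced words. For those words the block is diagonal. The vectors $\mathfrak c^k$ are orthonormal in $L^2(\tau)$, so the approximation is uniform in $\ell$. ∎

### D.5. Solving the equations

Fix a small $\gamma>0$. We write $\approx$ for equality up to an error that vanishes in probability when $n\to\infty$ and then $\gamma\to0$.

By (19), (20) and Lemma 6, the hypotheses of Proposition 1 hold, so it suffices to compute $E_\gamma$ and $\hat E_\gamma$. By Lemmas 1(b) and 6, we may replace $X$ by $\Lambda B+Z$, and likewise for the test run. We apply Theorems 1 and 2 with $A=\Lambda B$. By (10), bounded terms of polylogarithmic rank are negligible inside $\Phi$ and $\tilde\Phi$.

For Lipschitz $f$, the matrix $\Phi(f(\Sigma_0))$ is Toeplitz with $2\ell+1$ diagonals. By Lemma 6, its $q$-th diagonal is

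$$\frac1T\operatorname{tr}\big(f(S)(\alpha W)^{|q|}S\big)+O(n^{-2/5}).$$

The trace term is $O(\varrho^{|q|})$, and it tends to zero for each $q\ne0$. Hence

$$\|\Phi(f(\Sigma_0))-c\,\tau(f(\nu^2\mathfrak s))I\|\leftrightarrow0. \tag{24}$$

Let $\kappa\in(1-c,1)$ solve $1-\kappa=c\,\tau\big(\kappa\nu^2\mathfrak s(\kappa\nu^2\mathfrak s+\gamma)^{-1}\big)$. Then $\kappa\approx1-c$. By (24), the matrix

$$\big(H_0+\operatorname{diag}(\kappa\Sigma_0,(\kappa^{-1}-1)I)\big)^{-1}$$

solves (11) with $H_0$ perturbed by $o(1)$. By (12),

$$\|I+R-\kappa^{-1}I\|\leftrightarrow0,\qquad\|\tilde R-\kappa\Sigma_0\|\leftrightarrow0.$$

The vector $\bar\omega$ minimizes $\frac1T(r-A^{\sf T}\omega)^{\sf T}(I+R)^{-1}(r-A^{\sf T}\omega)+\omega^{\sf T}(\gamma I+\tilde R)\omega$. Uniformly in $\omega$, this function is $\kappa+o(1)$ times

$$\frac1T|r-B^{\sf T}\Lambda^{\sf T}\omega|^2+\omega^{\sf T}(\Sigma_0+\gamma/\kappa)\omega.$$

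Minimize first at fixed $\vartheta=\Lambda^{\sf T}\omega$. The minimizer is $(\Sigma_0+\gamma/\kappa)^{-1}\Lambda\mathcal D_\gamma^{-1}\vartheta$, where $\mathcal D_\gamma=\Lambda^{\sf T}(\Sigma_0+\gamma/\kappa)^{-1}\Lambda$. By Lemmas 7 and 8, in operator norm,

$$\mathcal D_\gamma\approx\mathcal D,\qquad\Lambda^{\sf T}\Sigma_0(\Sigma_0+\gamma/\kappa)^{-2}\Lambda\approx\mathcal D.$$

By Lemma 1(b), we are left with the minimization of $\frac1T|r-B^{\sf T}\vartheta|^2+\vartheta^{\sf T}\mathcal D^{-1}\vartheta$. This is ridge regression with kernel $B^{\sf T}\mathcal DB$. Put $\mathcal K_j=\frac1Tr^{\sf T}(I+K/T)^{-j}r$. Using $\bar e=(I+R)^{-1}(r-A^{\sf T}\bar\omega)/\sqrt T$ and (20), we obtain

$$|\bar e|^2\approx\kappa^2\mathcal K_2,\qquad\bar\omega^{\sf T}\Sigma_0\bar\omega\approx\mathcal K_1-\mathcal K_2,\qquad\frac{|\hat r-\hat A^{\sf T}\bar\omega|^2}{\hat T}\approx\frac{|\hat r-\hat K(TI+K)^{-1}r|^2}{\hat T}.$$

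We turn to (3). The traces of $\Omega$ and $\tilde\Omega$ are bounded, so $\Phi(\Omega)$ and $\tilde\Phi(\tilde\Omega)$ have norm $O(1/T)$. The matrices $F$, $\hat A^{\sf T}Q/\sqrt{\hat T}$ and $\hat A^{\sf T}F/\sqrt{\hat T}$ have polylogarithmic rank, and they are bounded by (2) and (20). So the terms of (3) that contain $F$ have vanishing trace, and the middle term of $\hat{\mathcal E}$ vanishes.

Put $\mathcal N=\operatorname{tr}(\Omega\Sigma_0)=\operatorname{tr}\Phi(\Omega)$. Up to terms of low rank or vanishing norm, $\tilde Q=\kappa I$ and $Q=(\gamma+\kappa\Sigma_0)^{-1}$. Also

$$\operatorname{tr}\big(\Sigma_0Q\tilde\Phi(\tilde\Omega)Q\big)=\operatorname{tr}\big(\tilde\Omega\,\Phi(Q\Sigma_0Q)\big).$$

So (3) and (24) give

$$\operatorname{tr}\tilde\Omega\approx\kappa^2(\mathcal K_2+\mathcal N),\qquad\mathcal N\approx\mathcal K_1-\mathcal K_2+c\kappa^{-2}\operatorname{tr}\tilde\Omega.$$

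Hence $\mathcal N\approx\mathcal K_1/(1-c)-\mathcal K_2$ and $\operatorname{tr}\tilde\Omega\approx(1-c)\mathcal K_1$. Since $\hat\Sigma=\Sigma_0$, these are the formulas of Theorem 3. ∎

## Appendix E. Proof of Corollaries 2 and 3

*Proof of Corollary 2.* By (17), $\mathsf a_t=\alpha\delta\sum_k\lambda^ku_{t-k}\mathsf U^k\xi_0+O(\delta^3)$. Dropping the remainder changes each feature vector $\sqrt n\,\mathsf a_t$ by $O(s^3/n)=o(1)$. Apply Lemma 1(b) and (20) to the kernel ridge problem of D.5. ∎

*Proof of Corollary 3.* Since $u_t^2=1$, the variance $v_t$ is a constant $v$. Iterating (6) expresses $C_{tt'}$ and $K_{tt'}/n$ as power series in the variables $q_j=\delta^2u_{t-j}u_{t'-j}$. Their coefficients are nonnegative, and only odd total degrees occur. This gives the expansion of $K$, with $\mu_J=0$ for even $|J|$.

With $v$ held fixed, these series still converge when every $q_j$ equals a small constant. So the terms of $K$ of degree above $p$ have total weight $O(n\delta^{2p+2})$. It follows that $\mu_J=n\delta^{2|J|}(w_J+o(1))$, where $w_J$ is the coefficient of $\prod_{j\in J}q_j$ in $K/n$ at $v=\sigma^2$. The linear part of $C_{tt'}$ is $\sum_j\lambda^{2j}q_j$, which gives the two stated values.

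For positivity, note that $\alpha_3(\sigma^2)=\mathrm E[\xi\varphi''(\sigma\xi)]/\sigma<0$. Split a set of odd size at least three into its smallest element, its second smallest element, and the rest. By induction, the cubic term of (6) then shows that $\prod_{j\in J}q_j$ occurs in $C_{tt'}$ whenever $J$ is a singleton, or has odd size and avoids $0$. The same splitting shows that every $J$ of odd size occurs in $\Gamma$. So $w_J>0$.

By contraction, flipping $u_{t-j}$ changes $\mathsf a_t$ by $O(\varrho^j)$. Hence $\sum_{J\ni j}\mu_J\le Cn\varrho^j$. Up to entries $O(n^{-3})$, the kernel therefore involves only polylogarithmically many sets $J\subset[0,\ell]$.

For $J\ne J'$, the product of the two corresponding characters is a martingale difference sequence in $t$. By Azuma's inequality, the empirical Gram matrix of these characters and those of the target is $I+o(1)$ in operator norm, in both runs. This gives (8).

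By Lemma 1(b), the kernel ridge problem reduces to minimizing $\sum_J[(r_J-\vartheta_J)^2+\vartheta_J^2/\mu_J]$, with $\vartheta_J=0$ when $\mu_J=0$. Thus $\mathcal K_1\leftrightarrow\sum_Jr_J^2/(1+\mu_J)$. The first term of the test formula and $\mathcal K_2$ are both equivalent to $\sum_Jr_J^2/(1+\mu_J)^2$, so they cancel. ∎

## References

- Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- Clark, D. G. (2026). Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.
- Couillet, R., Wainrib, G., Sevi, H., and Tiomoko Ali, H. (2016). The asymptotic performance of linear echo state neural networks. *J. Mach. Learn. Res.* 17(178). Numbering follows arXiv:1603.07866.
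- Dong, J., Ohana, R., Rafayelyan, M., and Krzakala, F. (2020). Reservoir computing meets recurrent kernels and structured transforms. *NeurIPS*.
- Ganguli, S., Huh, D., and Sompolinsky, H. (2008). Memory traces in dynamical systems. *PNAS* 105.
- Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.
- Helton, J. W., Rashidi Far, R., and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*
- Hermans, M. and Schrauwen, B. (2012). Recurrent kernel machines: computing with infinite echo state networks. *Neural Comput.* 24.
- Jaeger, H. (2001). The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148.
- Louart, C. and Couillet, R. (2018). Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.
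- Malacarne, S., Ceni, A., and Gallicchio, C. (2026). Free-probability kernels for zero-rollout hyperparameter selection in reservoir computing. arXiv:2608.20998.
- Matsumura, M. and Haga, T. (2025). Phase transitions from linear to nonlinear information processing in neural networks. arXiv:2505.13003.
- Mingo, J. A. and Speicher, R. (2017). *Free Probability and Random Matrices*. Springer.
- Moakher, Y., Tiomoko, M., Louart, C., and Liao, Z. (2025). A random matrix perspective of echo state networks: from precise bias–variance characterization to optimal regularization. arXiv:2509.22011.
- Molgedey, L., Schuchhardt, J., and Schuster, H. G. (1992). Suppressing chaos in neural networks by noise. *Phys. Rev. Lett.* 69.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*
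- Shen, X. and Hu, Y. (2025). Covariance spectrum in nonlinear recurrent neural networks. Preprint.
- Yang, G. (2019). Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS*.
- Zavatone-Veth, J. A. (2026). Stationary covariance spectra of discrete-time non-normal random recurrent dynamics. arXiv:2606.31944.
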